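\documentclass[11pt,reqno]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}\def\wh{\widehat}\def\wt{\widetilde}
\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bR{\mathbb R}
\def\cF{\mathscr F}\def\cG{\mathscr G}\def\cP{\mathscr P}\def\cN{\mathcal N}
\DeclareMathOperator{\var}{Var}\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{From the integrated variance to the roughness of volatility:\\
a transfer principle for rates of estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the accuracy with which the integrated variance can be estimated
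governs the accuracy with which the roughness of volatility can be estimated.
The spot variance is an unknown smooth, monotone, bounded and uniformly positive
function of a fractional Brownian motion with Hurst parameter $H\le1/2$. We
construct one estimator that turns any sufficiently fine proxy of the integrated
variance, with martingale error and bias of size $\eps$, into an estimate of $H$
with error of order $\eps^{1/(2H+1)}$. Leverage is allowed if it is bounded away
from zero and the price is observed on a coarse grid. Without leverage, and for
data that come in conditionally independent blocks, such a proxy exists as soon
as the total integrated variance can be estimated with worst-case error $\eps$
by any method at all. Conversely, if the data cannot detect uniform changes of
size $\eps$ in the spot variance, then no estimator of $H$ has a better rate.
As an application, the minimax rate from $N$ prices with jumps of index
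$\beta\in(1,2)$ is $(N\log N)^{-(2-\beta)/(4H+2)}$, provided the jump
characteristics change only at observation times. For $N$ quotes with one-sided
Poisson noise, in a model without drift, jumps or leverage, it is
$N^{-1/(6H+3)}$ up to logarithmic factors.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 62M09, 62C20, 60G22, 91G70

\smallskip
\noindent\textbf{Keywords:} Rough volatility, integrated variance, minimax rate,
jumps of infinite variation, one-sided noise, coupling of fractional Brownian motions

\section{Introduction}

Let the log price of an asset have the dynamics
\begin{equation}\label{intro eq}
dZ_t=\mu_t\,dt+\sigma_t\,dB_t+dJ_t,\qquad \sigma_t^2=g(W^H_t),
\end{equation}
where $J$ collects the jumps and $W^H$ is a fractional Brownian motion. Models of
this kind with small $H$ have been standard since the work of Gatheral, Jaisson,
and Rosenbaum \cite{GJR}. The parameter $H$ is also the roughness exponent of the
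trajectories of $W^H$ in the sense of \cite{HSexp}.

Empirical statements about $H$ usually start from estimates of the integrated
variance $\int_0^t\sigma_s^2\,ds$. The best possible accuracy $\eps$ of such
estimates has been studied for many kinds of data; see \cite{AJ}. With $N$
observations it is $N^{-1/2}$ for a continuous price, roughly $N^{-(2-\beta)/2}$
under jumps of index $\beta>1$ \cite{JR}, and $N^{-1/3}$ for the quotes on one
side of an order book \cite{BJR}.

Han and Schied \cite{HS} proposed to separate the two estimation problems. They
built an estimator of the roughness exponent from the exact integrated variance
(see also \cite{HSrate}) and then determined when the realized variance may be
substituted for it. Their condition is demanding, and they asked what happens if
other estimates of the integrated variance are substituted. Behind this lies a
general question: \emph{what does an accuracy of $\eps$ for the integrated
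variance imply about the attainable accuracy for $H$?}

There are three obstacles to an answer. First, a general proxy has errors of
unknown variance and a bias that may depend on the volatility path. Such errors
can imitate roughness, and there is no formula by which to subtract them. Second,
a rate for the integrated variance is a statement about a single number, whereas
roughness is a property of many short intervals. Third, a lower bound that is
valid for general data cannot rely on a likelihood.

We overcome these obstacles for $H\le1/2$ and for an unknown function $g$ that is
smooth, monotone, bounded and uniformly positive. The answer is the power law
\begin{equation}\label{law eq}
\eps\longmapsto\eps^{1/(2H+1)}.
\end{equation}
Theorem \ref{upper thm} shows that one explicit estimator attains this rate for
every sufficiently fine proxy whose error consists of a martingale and a bias of
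size $\eps$. The volatility may be exogenous, or it may have a correlation with
the price that is bounded away from zero; in the second case we also use prices
on a coarse grid. Theorem \ref{box thm} treats exogenous volatility and data that
come in conditionally independent blocks. It shows that \emph{any} estimator of
the total integrated variance with worst-case error $\eps$ gives rise to such a
proxy. Theorem \ref{lower thm} shows that \eqref{law eq} cannot be improved if
uniform changes of size $\eps$ in the spot variance are undetectable. The
hypotheses of these theorems on the data concern only the estimation of
variance. By checking them, we obtain the minimax rates for $H$ under jumps of
infinite variation and, up to logarithms, for one-sided quotes, in the models of
Theorems \ref{jump thm} and \ref{quote thm}. To our knowledge, neither rate was
known.

Optimal rates for $H$ have so far been derived for one experiment at a time. The
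rate $N^{-1/(4H+2)}$ was found by Gloter and Hoffmann \cite{GH} for fractional
Brownian motion in additive noise; see also \cite{CK,Sz}. It was established for
stochastic volatility by Rosenbaum \cite{Ro} when $H>1/2$ and by Chong et
al.~\cite{CHLRSm,CHLRSc} in the rough case. The latter results concern exactly
observed continuous prices and correspond to $\eps=N^{-1/2}$. Chong and Todorov
\cite{CT} allow for jumps and noise when testing whether volatility is rough. The
closest precedent for \eqref{law eq} is the square-root law of Liu \cite{Liu}.
For semimartingale volatility and jumps of infinite variation, it states that the
minimax rate for the volatility of volatility and for the leverage is the square
root of the jump bias. Its exponent is the value of ours at $H=1/2$.

Several of our tools have antecedents. Lagged products and the cancellation of
bias across scales are used in \cite{CHLRSc}, and our cancellation is a form of
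Prony's method. The leverage statistic is of the type studied in
\cite{WM,CCWX,Liu}. Weighted variations are treated by Malliavin calculus in
\cite{NNT}. The reduction to additive estimators by a minimax argument is taken
from Polyanskiy and Wu \cite{PW}. In lower bounds, the idea of changing the
measure at low frequencies and coupling at high frequencies comes from \cite{GH},
and that of hiding a fast bounded perturbation in the jumps appears in \cite{Liu}.

Section \ref{main sec} states the results. Section \ref{scaling sec} explains the
estimator and presents a coupling of two fractional Brownian motions in the
supremum norm. The proofs are in Section \ref{proof sec}.

\section{Main results}\label{main sec}

We fix $H_0\in(0,1/2)$, $a\in(0,1)$, positive numbers $A,b_0,b_1,\dots$, and a
bounded probability density $w$ on $[0,1]$. Constants $C$ may depend on these
objects and may change from line to line. Let $\cG$ be the set of nondecreasing
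$g\in C^\infty(\bR)$ with
\[
g\ge a,\qquad g'(0)\ge a,\qquad \|g^{(j)}\|_\infty\le b_j\quad\text{for all }j\ge0.
\]
We assume that there is a function $g_0$ with $g_0(\eta\,\cdot)\in\cG$ for all
$\eta\in[1/2,1]$. For suitable constants, $\cG$ contains a function that agrees
with $e^{2x}$ on any prescribed compact interval.

Let $X$ be a fractional Brownian motion with parameter $H\in[H_0,1/2]$, let
$g\in\cG$, and put $\sigma_t=\sqrt{g(X_t)}$. The log price is
\begin{equation}\label{price eq}
Z_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dB_s+J_t,\qquad
J_t=\int_0^t\!\!\int_\bR\gamma(s,z)\,\big(\mathfrak p(ds,dz)-ds\,dz\big).
\end{equation}
Here $B$ is a Brownian motion and $\mathfrak p$ is a Poisson measure with
intensity $ds\,dz$, both with respect to a filtration $(\cF_t)$. The coefficients
are predictable, with $|\mu|\le A$ and $\int\gamma(s,z)^2dz\le A$. We consider two
cases.
\begin{itemize}
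\item[(E)] \emph{Exogenous volatility.} The process $X$ is $\cF_0$-measurable,
and hence independent of $B$.
\item[(L)] \emph{Leverage.} We have $X=W^H$, where
\begin{equation}\label{MvN eq}
W^H_t=c_H\int_{-\infty}^t\big((t-s)^{H-1/2}-(-s)_+^{H-1/2}\big)\,dW_s
\end{equation}
for a two-sided Brownian motion $W$ and the normalizing constant $c_H$. The path
$(W_t)_{t\le0}$ is $\cF_0$-measurable, $(W,W^\perp)$ is a planar
$(\cF_t)$-Brownian motion, and $B=\rho W+\sqrt{1-\rho^2}\,W^\perp$ with
$a\le|\rho|\le1$.
\end{itemize}

\subsection{Estimation of the roughness from a general proxy}

For an interval $I=[s,t]$, let
\[
v_I=\int_0^1w(u)\,\sigma^2_{s+u(t-s)}\,du.
\]
If $w\equiv1$, this is the integrated variance over $I$ divided by $|I|$. Other
weights are convenient for noisy data.

\begin{definition}\label{proxy def}
Let $\eps\in(0,1]$ and let $K$ be a power of two. An \emph{$(\eps,K)$-proxy} is a
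family of statistics $\wh v_I$, indexed by the dyadic intervals
$I=[s,t]\subset(0,1]$ of length at least $1/K$, such that
$\wh v_I=v_I+\zeta_I+d_I$, where $\zeta_I$ is $\cF_t$-measurable and
\begin{equation}\label{proxy eq}
\bE[\zeta_I\,|\,\cF_s]=0,\qquad
\bE[\zeta_I^2\,|\,\cF_s]\le\frac{\eps^2}{|I|},\qquad
\bE[d_I^2]\le\eps^2.
\end{equation}
\end{definition}

For example, if $J=0$, then the realized variance from $N$ equidistant returns
gives a $(CN^{-1/2},N)$-proxy. In general, the variances of the $\zeta_I$ are
unknown, and the biases $d_I$ may depend on everything else in any way.

Let $h=2^{-n}\ge4/K$. We write $\wh v_{k,1},\dots,\wh v_{k,4}$ for the proxies on
the four quarters of $[kh,(k+1)h]$ and define
\begin{equation}\label{QL eq}
\begin{split}
\wh Q_n&=h\sum_{k=1}^{2^n-1}(\wh v_{k,4}-\wh v_{k,1})(\wh v_{k,3}-\wh v_{k,2}),\\
\wh L_n&=\sqrt h\sum_{k=1}^{2^n-1}(\wh v_{k,4}-\wh v_{k,1})
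\big(Z_{(k+3/4)h}-Z_{(k+1/4)h}\big).
\end{split}
\end{equation}
If $Z$ is not observed at the multiples of $1/K$, we set $\wh L_n=0$. Let
$M=\lceil1/(2H_0)\rceil$, and define functions $p_0,\dots,p_M$ by
\begin{equation}\label{poly eq}
\prod_{m=2}^{M+1}(z-2^{mx})=\sum_{j=0}^Mp_j(x)z^j .
\end{equation}
The estimator $\wh H$ is computed in three steps.
\begin{enumerate}
\item Put $\ell=\lfloor\frac12\log_2\min\{1/\eps,K\}\rfloor$, and let $\wt H$ be
the point of $[H_0,1/2]$ closest to $-\frac1{2\ell}\log_2|\wh Q_\ell|$.
\item If $\ell\,\wh L_\ell^2>|\wh Q_\ell|$, put $T_n=\wh L_n^2$ for all $n$.
Otherwise put $T_n=\wh Q_n$ for all $n$.
\item Put
\[
n(x)=\Big\lfloor\min\Big\{\frac{2\log_2(1/\eps)}{2x+1},\,\log_2K-2\Big\}\Big\rfloor,
\qquad \Phi_n(x)=\sum_{j=0}^Mp_j(x)T_{n-j}.
\]
Let $\wh H$ be the smallest minimizer of $|\Phi_{n(\wt H)}|$ on
$[\wt H-\ell^{-1/2},\wt H+\ell^{-1/2}]$.
\end{enumerate}
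Apart from the data, this procedure uses only $H_0$, $\eps$, and $K$.

\begin{theorem}\label{upper thm}
For every $\alpha>0$ there are constants $C$ and $\ell_0$ with the following
property. Suppose that {\rm(E)} holds, or that {\rm(L)} holds and $Z$ is observed
at the multiples of $1/K$. Then, for every $(\eps,K)$-proxy with $\ell\ge\ell_0$,
\[
\bP\Big[|\wh H-H|>C\big(\eps^{1/(2H+1)}+K^{-1/2}\big)\Big]\le\alpha .
\]
The constants do not depend on $H$, $g$, $\rho$, $\mu$, $\gamma$, or the proxy.
\end{theorem}

The term $K^{-1/2}$ can be dropped once $K\ge\eps^{-2/(2H+1)}$.

\subsection{Proxies from a single estimate of the integrated variance}

We now show that the local structure in Definition \ref{proxy def} is often
automatic. Assume (E) and $w\equiv1$. Let $(P_\theta)_{\theta\in\Theta}$ be a
family of probability measures that is separable in total variation, for
instance a dominated family on a Polish space, and let $v:\Theta\to\bR$ be
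bounded. The data consist of blocks $O_1,\dots,O_K$, where $K$ is a power of two.
The block $O_i$ is $\cF_{i/K}$-measurable, and its conditional law given
$\cF_{(i-1)/K}$ is $P_{\theta_i}$ for a possibly random $\theta_i\in\Theta$ with
\[
v(\theta_i)=K\int_{(i-1)/K}^{i/K}\sigma_s^2\,ds.
\]
One should think of $\theta_i$ as the variance path on the $i^{\rm th}$ interval
together with all nuisance parameters. No further structure is imposed.

\begin{theorem}\label{box thm}
Let $\eps\in(0,1/4]$. Suppose that some measurable function $T$ of $K$ blocks
satisfies
\begin{equation}\label{risk eq}
\int\Big(T-\frac1K\sum_{i=1}^Kv(\theta_i)\Big)^2
d(P_{\theta_1}\otimes\dots\otimes P_{\theta_K})\le\eps^2
\qquad\text{for all }\theta_1,\dots,\theta_K\in\Theta.
\end{equation}
Then there is a measurable function $\phi$ of one block such that
\begin{equation}\label{phi eq}
\Big|\int\phi\,dP_\theta-v(\theta)\Big|\le4\eps
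\quad\text{and}\quad\var_\theta(\phi)\le7K\eps^2
\qquad\text{for all }\theta\in\Theta.
\end{equation}
The averages of the $\phi(O_i)$ over dyadic intervals form a $(4\eps,K)$-proxy.
Hence $H$ can be estimated at the rate $\eps^{1/(2H+1)}+K^{-1/2}$.
\end{theorem}

Condition \eqref{risk eq} says that the total integrated variance can be
estimated with error $\eps$ for all deterministic paths that are pieced together
from $\Theta$. It makes no reference to fractional Brownian motion. For our
purpose it is essential that the constants in \eqref{phi eq} are absolute, even
when $\eps$ is much smaller than $K^{-1/2}$.

\subsection{Optimality of the exponent}

We remain in case (E). An \emph{observation scheme} assigns to each continuous
path $c:[0,1]\to[a,b_0]$ a set $\cP(c)$ of possible laws of the data. A
\emph{model} for the scheme consists of $H$, $g$, $X$, and an $\cF_0$-measurable
choice of an element of $\cP(g(X))$, which is the conditional law of the data
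given $\cF_0$. In particular, nuisance parameters may depend on the volatility.

\begin{definition}
A scheme is \emph{$\eps$-blind} if there are laws $P^0_{c,c'}\in\cP(c)$ and
$P^1_{c,c'}\in\cP(c')$, depending measurably on the pair $(c,c')$, whose total
variation distance is at most $1/4$ whenever $\|c-c'\|_\infty\le\eps$.
\end{definition}

Taking $c'=c+\eps$ shows that, in such a scheme, the error of any estimator of
the integrated variance is at least of order $\eps$.

\begin{theorem}\label{lower thm}
For every $H\in(H_0,1/2]$ there are $\kappa,\eps_0>0$ with the following
property. Every $\eps$-blind scheme with $\eps\le\eps_0$ admits two models, with
Hurst parameters $H$ and $H'\in[H_0,H)$, such that each estimator of the Hurst
parameter has, in one of the two models, an error of at least
$\kappa\,\eps^{1/(2H+1)}$ with probability at least $1/4$.
\end{theorem}

Thus \eqref{law eq} gives the minimax rate for every scheme that is $\eps$-blind
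and admits a sufficiently fine proxy with accuracy of order $\eps$. We do not
claim that the two hypotheses always hold with the same $\eps$. They do in the
first of the following applications, and they do up to logarithms in the second.

\subsection{Estimation from prices with jumps and from quotes}

Given a class of models for each $N$, we say that a rate $r_N(H)$ is
\emph{attained} if there are estimators with
\[
\lim_{C\uparrow\infty}\limsup_{N\uparrow\infty}\,\sup\,
\bP\big[|\wh H_N-H|>Cr_N(H)\big]=0,
\]
where the supremum is taken over the class. It is a \emph{lower rate} if there is
$\kappa>0$ such that $\liminf_N\sup\bP[|\wh H_N-H|\ge\kappa r_N(H)]\ge1/4$ for
all estimators. A rate with both properties is \emph{minimax}. Estimators may be
randomized and may depend on the class. We let $N$ run through the powers of two.

\begin{theorem}\label{jump thm}
Let $\beta\in[1,2)$, and suppose that we observe $Z_{i/N}$ for $0\le i\le N$.
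Consider all models of type {\rm(E)} or {\rm(L)} with
$\int|\gamma(s,z)|^\beta dz\le A$.
\begin{itemize}
\item[\rm(a)] The rate $N^{-(2-\beta)/(4H+2)}$ is attained. For $\beta=1$ it is
minimax.
\item[\rm(b)] Let $\beta>1$. Consider the subclass in which, on every interval
$((i-1)/N,i/N]$, the function $\gamma(s,\cdot)$ does not depend on $s$ and is
$\cF_{(i-1)/N}$-measurable. On this subclass the minimax rate is
\[
(N\log N)^{-(2-\beta)/(4H+2)}.
\]
In particular, the rate in {\rm(a)} is optimal up to a logarithmic factor.
\end{itemize}
\end{theorem}

Jumps of finite variation therefore cost nothing, whereas jumps of index $3/2$
halve the exponent. That the logarithm depends on the behavior of the jump
characteristics between observation times was discovered by Liu \cite{Liu} for
semimartingale volatility.

Our second application is the Poisson model for ask quotes of Bibinger, Jirak,
and Rei\ss{} \cite{BJR}.

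\begin{theorem}\label{quote thm}
Consider all models of type {\rm(E)} with $\mu=0$ and $J=0$. Suppose that we
observe the points $(t,Z_t+e)$, where $(t,e)$ runs through a Poisson process with
intensity $N$ on $[0,1]\times[0,\infty)$ that is independent of $\cF_0$ and $B$.
Then $(N^{-1/3}\log^2N)^{1/(2H+1)}$ is attained, and
$(N^{-1/3}\log^{-1/2}N)^{1/(2H+1)}$ is a lower rate.
\end{theorem}

All our lower bounds are proved within case (E). Nonzero correlations that tend
to zero with $N$ are not covered by our upper bounds.

\section{Scaling and coupling}\label{scaling sec}

\subsection{The rationale behind the estimator $\wh H$}

The estimator of \cite{HS} squares a contrast of the four quarter averages. The
squared proxy errors then produce a bias of order $\eps^2/h$. In $\wh Q_n$, the
two factors use different quarters, so that no error is ever squared. Since one
increment is nested in the other, the signal has a positive mean for every $H$.
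Under leverage, an early proxy error can be correlated with later volatility,
and $\wh Q_n$ can be biased. In that case, however, the return itself is
correlated with later volatility. This is exploited by $\wh L_n$, which is linear
in the proxy.

Let $Q_n$ and $L_n$ be defined by \eqref{QL eq} with $v_I$ in place of $\wh v_I$.
We write $O_{L^p}(x)$ for a random variable whose $L^p$-norm is at most $Cx$. The
symbols $O_\bP$ and $o_\bP$ are always uniform over models and proxies.

\begin{proposition}\label{expansion prop}
There are random variables $A^Q_m$ and $A^L_m$, bounded by $C$ and not depending
on $n$, such that for $h=2^{-n}$,
\begin{equation}\label{expansion eq}
h^{-2H}Q_n=\sum_{m=0}^{M-1}A^Q_mh^{mH}+O_{L^2}(\sqrt h),\qquad
h^{-H}L_n=\sum_{m=0}^{M-1}A^L_mh^{mH}+O_{L^2}(\sqrt h).
\end{equation}
We have $1/A_0^Q=O_\bP(1)$. In case {\rm(E)} all $A^L_m$ vanish, and in case
{\rm(L)} we have $1/A_0^L=O_\bP(1)$.
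\end{proposition}

\begin{proposition}\label{error prop}
For every $(\eps,K)$-proxy and $h=2^{-n}\ge4/K$,
\begin{align}
\bE|\wh Q_n-Q_n|&\le C(\eps h^{H-1/2}+\eps^2h^{-1})&&\text{in both cases,}
\label{crude eq}\\
\bE|\wh Q_n-Q_n|&\le C(\eps h^H+\eps^2h^{-1/2})&&\text{in case {\rm(E)},}
\label{fine eq}\\
\bE|\wh L_n-L_n|&\le C\eps&&\text{in both cases, if $Z$ is observed.}
\label{Lerror eq}
\end{align}
\end{proposition}

If $h^{H+1/2}=\eps$, then the relative errors in \eqref{expansion eq},
\eqref{fine eq}, and \eqref{Lerror eq} are all of order
$\sqrt h=\eps^{1/(2H+1)}$. Thus bias and noise become relevant at the same scale,
which is why only their common size $\eps$ matters. The terms with $m\ge1$ in
\eqref{expansion eq} stem from the nonlinearity of $g$. They can be much larger
than $\sqrt h$, but the filter \eqref{poly eq} removes them at $x=H$.

\begin{remark}
Let $J=0$, assume (E), and use the realized variance with $m_n$ returns in each
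quarter. Then $\eps^2\le Ch/m_n$. By \eqref{fine eq}, the estimate
$-\frac1{2n}\log_2|\wh Q_n|$ converges to $H$ in probability as soon as
$m_n2^{-(2H-1/2)n}\to\infty$. For $H<1/4$, one return per quarter is enough. The
threshold $2^{2Hn}$ in \cite{HS} is hence caused by the squaring of the errors.
By Theorem \ref{jump thm}(a) and its proof, no other use of the same prices
improves on the rate that $\wh H$ obtains from the realized variance.
\end{remark}

\subsection{A pathwise coupling of fractional Brownian motions}

The lower bound rests on the following result. A linear coupling would have
Gaussian tails and would lose a logarithm in the supremum norm. We avoid this
loss by means of a nonlinear adapted drift.

\begin{proposition}\label{coupling prop}
For $H\in(0,1/2]$ there is a constant $C_H$ with the following property. Let
$n\ge1$, $0<\delta\le H/8$, and $\eta=2^{-n\delta}$. Then there is a continuous
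process $X^*$, defined on the same space as $W^H$, such that
\[
\sup_{0\le t\le1}|X^*_t-W^H_t|\le C_H\,\delta\,2^{-nH}\qquad\text{almost surely,}
\]
and such that the law of $X^*$ on $C[0,1]$ has relative entropy at most
$C_H\delta^22^n$ with respect to the law of $\eta W^{H-\delta}$.
\end{proposition}

\section{Proofs}\label{proof sec}

The increments after time $t$ of an $(\cF_t)$-Brownian motion and of an
$(\cF_t)$-Poisson measure are independent of each other and of $\cF_t$
\cite[Theorem II.6.3]{IW}. Hence $\mathfrak p$ remains a Poisson measure for the
enlarged filtration $\cF_t^*=\cF_t\vee\sigma(X,B)$.

\subsection{Proof of Propositions \ref{expansion prop} and \ref{error prop}}

In statements that involve only $X$, we may assume that $X$ is given by
\eqref{MvN eq}. Let $D$ be the Malliavin derivative with respect to
$(W,W^\perp)$ and let $D^*$ be its adjoint. We use the standard relations
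\cite[Section 1.3]{Nu}
\begin{equation}\label{Malliavin eq}
F\,D^*u=D^*(Fu)+\langle DF,u\rangle,\qquad
\bE[(D^*u)^2]\le\bE\|u\|^2+\bE\|Du\|^2,
\end{equation}
and the fact that $D^*$ is the It\^o integral on adapted processes. For
$h=2^{-n}$ and $s,s_1,\dots,s_q\in[0,1]$, put
\[
\xi_k(s)=h^{-H}(X_{(k+s)h}-X_{kh}),\qquad
S(G;s_1,\dots,s_q)=h\sum_{k=1}^{2^n-1}G(X_{kh})\prod_{i=1}^q\xi_k(s_i).
\]
For $q=0$ we write $S(G)$. Note that $h^{MH}\le\sqrt h$.

\begin{lemma}\label{weighted lemma}
Let $G$ be smooth and bounded, with bounded derivatives. There are bounded
continuous functions $c_m$ of $(s_1,\dots,s_q)$, not depending on $h$, with
$c_0=\bE[\prod_iX_{s_i}]$ and
\[
S(G;s_1,\dots,s_q)=\sum_{m=0}^{M-1}c_m\,h^{mH}\int_0^1G^{(m)}(X_t)\,dt
+O_{L^2}(\sqrt h).
\]
The bounds depend only on $q$, $H_0$, and the supremum norms of finitely many
derivatives of $G$.
\end{lemma}

\begin{proof}
Let $q\ge1$ and write $\xi_k(s_q)=D^*e_k$ with deterministic $e_k$. Then
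$\|e_k\|\le1$, and for $m=|k-l|\ge2$,
\[
|\langle e_k,e_l\rangle|
=\tfrac12\big|(m+s_q)^{2H}+(m-s_q)^{2H}-2m^{2H}\big|
\le H(1-2H)(m-1)^{2H-2}.
\]
So the Gram matrix of $(e_k)$ has bounded absolute row sums, and hence bounded
operator norm, uniformly in $H\le1/2$. The variables
$F_k=G(X_{kh})\prod_{i<q}\xi_k(s_i)$ satisfy $\bE[F_k^2+\|DF_k\|^2]\le C$.
Applying the inequality in \eqref{Malliavin eq} to $\sum_kF_ke_k$ therefore gives
\[
S(G;s_1,\dots,s_q)=h\sum_k\langle DF_k,e_k\rangle+O_{L^2}(\sqrt h).
\]
Next,
\[
\cov(X_{kh},\xi_k(s))=-\tfrac12h^Hs^{2H}+\tfrac12h^H\big((k+s)^{2H}-k^{2H}\big).
\]
The second term is nonnegative, and $h$ times its sum over $k$ is at most
$h^{1-H}\le\sqrt h$. Consequently,
\begin{align*}
S(G;s_1,\dots,s_q)&=\sum_{i<q}\bE[X_{s_i}X_{s_q}]\,S\big(G;(s_j)_{j\ne i,q}\big)\\
&\qquad-\tfrac12h^Hs_q^{2H}S(G';s_1,\dots,s_{q-1})+O_{L^2}(\sqrt h).
\end{align*}
By induction on $q$ and Wick's formula,
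\begin{equation}\label{reduction eq}
S(G;s_1,\dots,s_q)=\sum_{j=0}^qc'_j\,h^{jH}S(G^{(j)})+O_{L^2}(\sqrt h),
\qquad c'_0=\bE\Big[\prod_iX_{s_i}\Big],
\end{equation}
with bounded continuous coefficients that do not depend on $h$. It remains to
expand $S(G)$. Taylor's formula on each interval $[kh,(k+1)h]$ yields
\[
\int_0^1G(X_t)\,dt=\sum_{q=0}^{M-1}\frac{h^{qH}}{q!}
\int_0^1S(G^{(q)};\underbrace{s,\dots,s}_{q})\,ds+O_{L^2}(\sqrt h).
\]
Together with \eqref{reduction eq}, this gives bounded constants $c_j''$ with
\[
S(G)=\int_0^1G(X_t)\,dt+\sum_{j=1}^{2M}c''_j\,h^{jH}S(G^{(j)})+O_{L^2}(\sqrt h).
\]
We substitute this identity into itself $M$ times, insert the result into
\eqref{reduction eq}, and discard all terms that contain $h^{mH}$ with $m\ge M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expansion prop}]
Let $w_i(s)=4w(4s-i+1)$, a density on the $i^{\rm th}$ quarter of $[0,1]$. Then
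$v_{k,i}=\int w_i(s)g(X_{(k+s)h})\,ds$, and
\[
h^{-H}\big(g(X_{(k+s)h})-g(X_{kh})\big)
=\sum_{q=1}^M\frac{h^{(q-1)H}}{q!}g^{(q)}(X_{kh})\xi_k(s)^q+O_{L^4}(\sqrt h).
\]
We multiply two such expansions and apply Lemma \ref{weighted lemma} to each
term. This gives the expansion of $Q_n$, with
$A_0^Q=\kappa_H\int_0^1g'(X_t)^2dt$. Here $\kappa_H$ is the integral of
\[
\tfrac12\big((s_4-s_2)^{2H}-(s_4-s_3)^{2H}+(s_3-s_1)^{2H}-(s_2-s_1)^{2H}\big)
\]
with respect to $\prod_iw_i(s_i)\,ds_i$. The integrand is positive for
$s_1<s_2<s_3<s_4$. By continuity, $\kappa_H$ is bounded away from zero on
$[H_0,1/2]$.

To treat $L_n$, let $F_k=v_{k,4}-v_{k,1}$ and $I_k=[(k+1/4)h,(k+3/4)h]$. Both
$F_k$ and $\|DF_k\|$ are $O_{L^2}(h^H)$. Hence
$\sum_kF_k\int_{I_k}\mu_s\,ds=O_{L^2}(h^H)$. The same bound holds for
$\sum_kF_k\int_{I_k}dJ_s$, whose terms are orthogonal because $F_k$ is
$\cF_0^*$-measurable. In case (E), orthogonality gives this bound for
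$\sum_kF_k\int_{I_k}\sigma_s\,dB_s$ as well, and so
$h^{-H}L_n=O_{L^2}(\sqrt h)$.

In case (L) we have $\int_{I_k}\sigma_s\,dB_s=D^*u_k$ for
$u_k=\sigma\mathbf 1_{I_k}\cdot(\rho,\sqrt{1-\rho^2})$. The intervals $I_k$ are
disjoint, and $\sigma_t$ and $\|D\sigma_t\|$ are bounded. Thus
\eqref{Malliavin eq} gives $D^*(\sum_kF_ku_k)=O_{L^2}(h^H)$. Moreover,
$Dv_{k,1}$ vanishes on $I_k$. Computing $\langle Dv_{k,4},u_k\rangle$ from
\eqref{MvN eq}, we find that $h^{-H}L_n$ equals
\[
\rho c_H\int_{1/4}^{3/4}\!\int_{3/4}^1w_4(s)(s-t)^{H-1/2}\,
h\sum_k\sqrt{g(X_{(k+t)h})}\,g'(X_{(k+s)h})\,ds\,dt+O_{L^2}(\sqrt h).
\]
We expand $\sqrt g$ and $g'$ around $X_{kh}$ and apply Lemma
\ref{weighted lemma}. This gives the expansion of $L_n$, with
$A_0^L=\rho\kappa_H'\int_0^1(\sqrt g\,g')(X_t)\,dt$, where $\kappa'_H>0$ is
bounded away from zero.

Finally, $g'\ge0$ everywhere and $g'\ge a/2$ on $[-r,r]$ for $r=a/(2b_2)$. By
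Markov's inequality, $X$ spends at least half of $[0,t]$ in $[-r,r]$ with
probability at least $1-2t^{2H_0}/r^2$. Letting $t\downarrow0$ proves the
assertions on $1/A_0^Q$ and $1/A_0^L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{error prop}]
The differences of the $v_{k,i}$ are $O_{L^2}(h^H)$, the noise terms
$\zeta_{k,i}$ are $O_{L^2}(\eps h^{-1/2})$, and the biases are $O_{L^2}(\eps)$.
The Cauchy--Schwarz inequality gives \eqref{crude eq}. It also shows that all
terms of $\wh Q_n-Q_n$ that contain a bias obey \eqref{fine eq}. The remaining
terms have the form $h\sum_kF_k\zeta_{k,i}$, where $F_k$ is a difference of two
$v_{k,j}$, or the form $h\sum_k\zeta_{k,i}\zeta_{k,j}$ with $i\ne j$. In case (E),
both are sums of martingale differences. By \eqref{proxy eq}, their $L^2$-norms
are at most $C\eps h^H$ and $C\eps^2h^{-1/2}$, respectively. This proves
\eqref{fine eq}.

Let $R_k=O_{L^2}(\sqrt h)$ be the increment of $Z$ over $I_k$. The biases
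contribute at most $C\sqrt h\cdot h^{-1}\cdot\sqrt h\,\eps=C\eps$ to
$\bE|\wh L_n-L_n|$. The variables $R_k\zeta_{k,4}$ are martingale differences with
second moment at most $C\eps^2$, so that
$\sqrt h\sum_kR_k\zeta_{k,4}=O_{L^2}(\eps)$. The same argument applies to the
products of $\zeta_{k,1}$ with the martingale part of $R_k$, whose conditional
variance is at most $Ch$. The drift part of $R_k$ is bounded by $Ah$, and its
products with $\zeta_{k,1}$ contribute at most $C\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{upper thm}}

All limits are taken as $\ell\uparrow\infty$. Since $\eps\le2^{-2\ell}$,
Proposition \ref{expansion prop}, \eqref{crude eq}, and \eqref{Lerror eq} give
\[
2^{2H\ell}\wh Q_\ell=A_0^Q+O_\bP(2^{-H_0\ell}),\qquad
2^{H\ell}\wh L_\ell=A_0^L+O_\bP(2^{-H_0\ell}).
\]
Hence $\wt H-H=O_\bP(1/\ell)$. Moreover, with probability tending to one, Step 2
selects $T_n=\wh Q_n$ in case (E) and $T_n=\wh L_n^2$ in case (L). We may assume
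that it does.

If $1/\eps\ge K$, then $n(\cdot)$ is constant on $[H_0,1/2]$. Otherwise
$\log_2(1/\eps)\le2\ell+2$. In both situations, $n(\wt H)-n(H)=O_\bP(1)$. By a
union bound, it is enough to prove the theorem with $n(\wt H)$ replaced by a
deterministic level $n\le\log_2K-2$ at bounded distance from $n(H)$. For
$h=2^{-n}$ we then have
\[
\eps\le Ch^{H+1/2},\qquad \sqrt h\le C\big(\eps^{1/(2H+1)}+K^{-1/2}\big).
\]
We combine Proposition \ref{expansion prop} with \eqref{fine eq} in case (E). In
case (L) we combine it with \eqref{Lerror eq} and take the square. This yields
\begin{equation}\label{T eq}
h^{-2H}T_{n-j}=\sum_{m=0}^{M-1}A_mh^{mH}\big(2^{(m+2)H}\big)^j+O_\bP(\sqrt h),
\qquad0\le j\le M,
\end{equation}
with bounded $A_m$ and $1/A_0=O_\bP(1)$. For $x=H$, the numbers $2^{(m+2)H}$ are
the roots of \eqref{poly eq}. Therefore $h^{-2H}\Phi_n(H)=O_\bP(\sqrt h)$. It also
follows from \eqref{T eq} that, uniformly for $x$ in bounded sets,
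\[
h^{-2H}\Phi_n'(x)=A_0\frac d{dx}\prod_{m=2}^{M+1}(2^{2H}-2^{mx})+o_\bP(1).
\]
At $x=H$, the derivative of the product is
$-2^{2H+1}\log2\prod_{m=3}^{M+1}(2^{2H}-2^{mH})$, which is bounded away from zero.
With probability tending to one, the search interval in Step 3 contains $H$, and
its length tends to zero. So the reciprocal of the minimum of
$h^{-2H}|\Phi_n'|$ over that interval is $O_\bP(1)$. On the same event,
$|\Phi_n(\wh H)-\Phi_n(H)|\le2|\Phi_n(H)|$. The mean value theorem now gives
$\wh H-H=O_\bP(\sqrt h)$.\qed

\subsection{Proof of Theorem \ref{box thm}}

First let $\Theta$ be finite. By convexity we may assume that $T$ is symmetric.
For $\phi\in L^2(\sum_\theta P_\theta)$, put
$B_\phi(\theta)=\int\phi\,dP_\theta-v(\theta)$ and
$V_\phi(\theta)=\var_\theta(\phi)$. For a probability vector $\pi$ on $\Theta$,
let $\bE_\pi$ refer to independent pairs $(\theta_i,O_i)$ in which $\theta_i$ has
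law $\pi$ and $O_i$ has conditional law $P_{\theta_i}$. Define
\[
\Delta=T(O_1,\dots,O_K)-\frac1K\sum_iv(\theta_i),\qquad
f(\pi)=\bE_\pi[\Delta],\qquad
\phi_\pi(x)=K\,\bE_\pi[T(x,O_2,\dots,O_K)].
\]
Up to a constant, $\bE_\pi[\Delta\,|\,\theta_i,O_i]$ equals
$(\phi_\pi(O_i)-v(\theta_i))/K$. By independence and Bessel's inequality, the
variances of these $K$ variables sum to at most $\bE_\pi[\Delta^2]\le\eps^2$.
Hence
\begin{equation}\label{Bessel eq}
\int V_{\phi_\pi}\,d\pi\le K\eps^2.
\end{equation}
The function $f$ is a polynomial with $|f|\le\eps$ on the simplex. By the symmetry
of $T$, its derivative at $\pi$ in a direction $\nu$ of total mass zero is
$\int B_{\phi_\pi}d\nu$.

Now let $\pi,\nu_0,\nu_1$ be probability vectors, and put
$\pi_t=\frac12(\pi+(1-t)\nu_0+t\nu_1)$. Since $f(\pi_1)-f(\pi_0)\le2\eps$, the
mean value theorem gives $t\in(0,1)$ such that $\phi=\phi_{\pi_t}$ satisfies
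$\int B_\phi\,d(\nu_1-\nu_0)\le4\eps$. Since $\pi\le2\pi_t$, we obtain from
\eqref{Bessel eq} that
\[
\Gamma(\phi;\pi,\nu_0,\nu_1):=\frac1{K\eps^2}\int V_\phi\,d\pi
+\frac1\eps\int B_\phi\,d(\nu_1-\nu_0)\le6 .
\]
The function $\Gamma$ is convex in $\phi$. It is affine and continuous in
$(\pi,\nu_0,\nu_1)$, which ranges over a compact convex set. By the minimax
theorem \cite[Theorem 2]{Fan}, $\inf_\phi\max\Gamma=\max\inf_\phi\Gamma\le6$. So
there is a single $\phi$ with $\max V_\phi\le7K\eps^2$ and
$\max B_\phi-\min B_\phi\le7\eps$. Subtracting a constant gives \eqref{phi eq}.

For general $\Theta$, choose a sequence $(\theta^j)$ such that the pairs
$(P_{\theta^j},v(\theta^j))$ are dense among all such pairs. Let $\phi_m$ satisfy
\eqref{phi eq} for $\theta^1,\dots,\theta^m$. Then $(\phi_m)_{m\ge j}$ is bounded
in $L^2(P_{\theta^j})$, and a diagonal subsequence converges weakly in each of
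these spaces. By Mazur's lemma, there is a convex combination $\psi_m$ of
$\phi_m,\phi_{m+1},\dots$ that lies within $2^{-m}$ of the weak limit in each of
the first $m$ spaces. The sequence $(\psi_m)$ converges almost surely and in
$L^2$ under every $P_{\theta^j}$. Let $\phi$ be its limit where this exists and
zero elsewhere. The conditions \eqref{phi eq} are convex, so $\phi$ satisfies
them for all $\theta^j$. If measures converge in total variation and the second
moments of $\phi$ remain bounded, then the means of $\phi$ converge and its
variance is lower semicontinuous. This extends \eqref{phi eq} to all of $\Theta$.

Finally, a dyadic interval $I$ contains $K|I|$ blocks. Let $\zeta_I$ be the
average of the martingale differences $\phi(O_i)-\int\phi\,dP_{\theta_i}$ over
these blocks, and let $d_I$ be the average of the $B_\phi(\theta_i)$. Then
\eqref{proxy eq} holds with $4\eps$ in place of $\eps$, and Theorem
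\ref{upper thm} applies.\qed

\subsection{Proof of Proposition \ref{coupling prop} and Theorem \ref{lower thm}}

\begin{proof}[Proof of Proposition \ref{coupling prop}]
In this proof, constants depend only on $H$. Let $H'=H-\delta$, define $W^H$ and
$W^{H'}$ by \eqref{MvN eq} from the same $W$, and put $U=\eta W^{H'}-W^H$. For
$t=1$, the kernel in \eqref{MvN eq} is a continuously differentiable function of
$H\in(0,1)$ with values in $L^2(\bR)$. Hence $\|W_1^{H'}-W_1^H\|_2\le C\delta$.
Stationarity of the increments and Brownian scaling give
\[
\|U_{t+s}-U_t\|_2=s^H\big\|(2^ns)^{-\delta}W^{H'}_1-W_1^H\big\|_2\le C\varrho(s),
\qquad\varrho(s):=\delta s^H\max\{2^ns,(2^ns)^{-1}\}^{H/4}.
\]
The function $\varrho$ is increasing. So the same bound holds for
$\bar U_t=U_{(1-|1-t|)_+}$, $t\in\bR$. This process agrees with $U$ on $[0,1]$
and vanishes outside $[0,2]$.

Let $\varphi$ be a smooth probability density supported in $[0,1]$, let
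$\varphi_j=2^j\varphi(2^j\cdot)$, and put
\[
U^0=\varphi_0*\bar U,\qquad U^j=(\varphi_j-\varphi_{j-1})*\bar U\quad(j\ge1).
\]
These Gaussian processes are smooth, supported in $[0,3]$, and adapted to $W$ on
$[0,1]$. Their sum converges uniformly to $\bar U$. For $j\ge1$, the kernels and
their derivatives have integral zero. Treating $j=0$ directly, we get for all
$j\ge0$,
\[
\|U^j_t\|_2+2^{-j}\|\dot U^j_t\|_2\le Cs_j,\qquad
s_j:=\varrho(2^{-j})=\delta\,2^{-jH+|j-n|H/4}.
\]
Let $\tau_j=0$ for $j\le n$ and $\tau_j=s_j2^{(j-n)H/4}$ for $j>n$. Define
$V^j=\operatorname{sgn}(U^j)(|U^j|-\tau_j)_+$. Then
\begin{equation}\label{sup eq}
\sum_j\|U^j-V^j\|_\infty\le\sum_{j>n}\delta\,2^{-nH}2^{-(j-n)H/2}
\le C\delta\,2^{-nH}.
\end{equation}
The numbers $r_j=\sup_t\bP[|U_t^j|>\tau_j]$ satisfy
$r_j\le2\exp(-2^{(j-n)H/2}/C)$ for $j>n$. Both $V^j$ and its almost everywhere
derivative vanish where $|U^j|\le\tau_j$. The Cauchy--Schwarz inequality and the
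Gaussian fourth moments thus give
\[
\bE\big[\|V^j\|_{L^2}^2+2^{-2j}\|\dot V^j\|_{L^2}^2\big]\le Cs_j^2\sqrt{r_j}.
\]

Let $\alpha=H'+1/2\in(1/2,1)$. For a Lipschitz function $f$ supported in $[0,3]$,
let
\[
\partial^\alpha f(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}f'(s)\,ds,
\quad\text{so that}\quad
f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\partial^\alpha f(s)\,ds.
\]
The Fourier multiplier of $\partial^\alpha$ has modulus $|y|^\alpha$, and
$|y|^{2\alpha}\le2^{2j\alpha}(1+2^{-2j}y^2)$. By Plancherel's theorem,
\[
\frac1\eta\sum_j\big(\bE\|\partial^\alpha V^j\|_{L^2}^2\big)^{1/2}
\le\frac C\eta\sum_j2^{j\alpha}s_jr_j^{1/4}
\le C\delta\sum_j2^{j/2+3H|j-n|/8}r_j^{1/4}\le C\delta\,2^{n/2}.
\]
Therefore $u=-(\eta c_{H'}\Gamma(\alpha))^{-1}\sum_j\partial^\alpha V^j$ is an
adapted process on $[0,1]$ with $\bE\int_0^1u_s^2ds\le C\delta^22^n$. We set
\[
X^*_t=\eta W_t^{H'}+\eta c_{H'}\int_0^t(t-s)^{H'-1/2}u_s\,ds
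=\eta W^{H'}_t-\sum_jV_t^j,\qquad0\le t\le1.
\]
Then $X^*-W^H=\sum_j(U^j-V^j)$ on $[0,1]$, and \eqref{sup eq} is the first
assertion.

Let $W^*_t=W_t$ for $t\le0$ and $W^*_t=W_t+\int_0^tu_s\,ds$ for $t\in[0,1]$. The
law of a Brownian motion with adapted drift $u$ has relative entropy at most
$\frac12\bE\int u_s^2ds$ with respect to Wiener measure
\cite[Proposition 1]{Le}. We apply this conditionally on $(W_t)_{t\le0}$ and
obtain the same bound for the law of $W^*$ with respect to that of $W$.
Approximating the kernel in \eqref{MvN eq} by step functions, for rational $t$,
shows that $X^*$ is the same measurable function of $W^*$ as $\eta W^{H'}$ is of
$W$. Measurable maps do not increase relative entropy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower thm}]
Put $\delta=(8C_H)^{-1/2}2^{-n/2}$, where $n$ is the smallest positive integer for
which $b_1C_H\delta2^{-nH}\le\eps$. For small $\eps$ we have
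$\delta\ge2\kappa\eps^{1/(2H+1)}$ with some $\kappa>0$, and also
$\delta\le H/8$, $H':=H-\delta\ge H_0$, and $\eta=2^{-n\delta}\ge1/2$. By
Proposition \ref{coupling prop} and Pinsker's inequality, the laws of $X^*$ and
$\eta W^{H'}$ are within $1/4$ in total variation. On an extended space, there is
hence a process $X'$ with the law of $\eta W^{H'}$ and $\bP[X'\ne X^*]\le1/4$. The
paths $c=g_0(W^H)$ and $c'=g_0(X')$ satisfy $\|c-c'\|_\infty\le\eps$ with
probability at least $3/4$.

Let $\cF_0$ contain all these variables. The first model has the parameters
$(H,g_0)$ and the conditional law $P^0_{c,c'}$. The second has the parameters
$(H',g_0(\eta\,\cdot))$, the fractional Brownian motion $X'/\eta$, and the
conditional law $P^1_{c,c'}$. The unconditional laws of the data are within $1/2$
in total variation. So the two error probabilities of any test sum to at least
$1/2$. Apply this to the test that chooses whichever of $H$ and $H'$ is closer
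to the estimate.
\end{proof}

Since $\eps^{1/(2H'+1)}\le\eps^{1/(2H+1)}$, it follows that
$\eps_N^{1/(2H+1)}$ is a lower rate for any sequence of $\eps_N$-blind schemes
with $\eps_N\to0$.

\subsection{Proof of Theorem \ref{jump thm}}

In this section, $w\equiv1$ and constants may depend on $\beta$. Let $t_i=i/N$ and
$\bE_i=\bE[\,\cdot\,|\,\cF_{t_{i-1}}]$, and let $\Delta_i$ denote the increment
over $[t_{i-1},t_i]$. Let $K$ be a power of two of order $N^{1/(1+2H_0)}$. Then
$K^{-1/2}$ is at most of the order of the asserted rates. As in \cite{JT,JR}, the
proxy is built from cosines of the returns. Because the volatility is rough and
may be correlated with the price, we combine several frequencies.

\medskip\noindent\emph{Step 1: a preliminary estimate of the spot variance.}
Let $f\in C^2$ be bounded with bounded derivatives. Then
$|f(x+y)-f(x)-f'(x)y|\le C_f|y|^\beta$. It\^o's formula in the filtration
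$(\cF^*_t)$ therefore gives
\begin{equation}\label{Ito eq}
\big|\bE_i\big[f(G+\varsigma\sqrt N\Delta_iJ)-f(G)\big]\big|
\le C_f'N^{\beta/2-1}
\end{equation}
for all $\cF^*_{t_{i-1}}$-measurable $G$ and $\varsigma$ with
$|\varsigma|\le a^{-1/2}$.

For $t_{i-1}\ge1/K$, take the average of $\cos(\sqrt N\Delta_jZ)$ over the $N/K$
preceding returns, project it onto $[e^{-b_0/2},e^{-a/2}]$, and write the result
as $e^{-\wh c_i/2}$. By \eqref{Ito eq} and the Burkholder--Davis--Gundy
inequality,
\[
\bE_j\cos(\sqrt N\Delta_jZ)=\exp(-\sigma^2_{t_{j-1}}/2)
+O_{L^p}(N^{\beta/2-1}+N^{-H_0}).
\]
The average of the corresponding bounded martingale differences is
$O_{L^p}(\sqrt{K/N})$, and
$\sigma_{t_{j-1}}^2-\sigma_{t_{i-1}}^2=O_{L^p}(K^{-H_0})$. So there is
$\kappa\in(0,H_0]$ such that
\begin{equation}\label{pilot eq}
\wh c_i-\sigma^2_{t_{i-1}}=O_{L^p}(N^{-\kappa})\qquad\text{for every }p<\infty.
\end{equation}

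\medskip\noindent\emph{Step 2: a bounded substitute for the square.}
Fix an integer $q\ge3$ with $q\kappa\ge1$. Solving a Vandermonde system gives
numbers $\omega_j$ with
$\sum_{j=1}^{q^2}\omega_j(1-\cos jy)=y^2+O(y^{2q^2+2})$ as $y\to0$. For
$\lambda\ge1$, put $\Lambda=e^{q^4\lambda^2/2}$ and
\[
\phi(x)=1+\lambda^{-2}\sum_{j=1}^{q^2}\omega_j
\big(1-e^{j^2\lambda^2/2}\cos(j\lambda x)\big),\qquad\chi(x)=\phi(x)-x^2.
\]
Then $\|\phi\|_\infty+\|\phi'\|_\infty\le C\Lambda$ and
$\|\chi^{(q)}\|_\infty\le C\Lambda\lambda^q$. For a standard normal $\cN$ we have
$\bE[\chi(y+\cN)]=O(y^{2q^2+2})$. Hence $\bE[\chi^{(m)}(\cN)]=0$ for
$m\le2q^2+1$. Gaussian integration by parts yields
\begin{equation}\label{orth eq}
\bE[\chi^{(m)}(\cN)P(\cN)]=0
\qquad\text{for every polynomial $P$ with }m+\deg P\le2q^2+1.
\end{equation}
For part (a) we take $\lambda=1$. For part (b) and large $N$, we choose $\lambda$
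such that $\Lambda=N^{\kappa'}$, where $0<\kappa'<\min\{\kappa,(\beta-1)/2\}$.
Then $\lambda^2$ is a constant multiple of $\log N$. In both parts,
\begin{equation}\label{tuning eq}
\eps_N:=(N\lambda^2)^{\beta/2-1}\ge\Lambda N^{-1/2}/C,\qquad
\Lambda\lambda N^{-\kappa}\le C.
\end{equation}
Define $y_i=\wh c_i\,\phi(\sqrt{N/\wh c_i}\,\Delta_iZ)$ and
$\bar c_i=N\int_{t_{i-1}}^{t_i}\sigma_s^2ds$. We claim that
\begin{equation}\label{bias eq}
\bE_i[y_i-\bar c_i]=O_{L^2}(\eps_N).
\end{equation}
Since $|y_i-\bar c_i|\le C\Lambda\le C\sqrt N\eps_N$, the claim implies that the
averages of the $y_i$ over dyadic intervals form a $(C\eps_N,K)$-proxy. Theorem
\ref{upper thm} then gives both upper bounds.

\medskip\noindent\emph{Step 3: the continuous part.}
Removing the drift changes $y_i$ by at most $C\Lambda N^{-1/2}\le C\eps_N$. Write
\[
G=\sqrt{N/\wh c_i}\int_{t_{i-1}}^{t_i}\sigma_s\,dB_s=\cN+R,\qquad
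\cN=\sqrt N\Delta_iB.
\]
By It\^o's isometry, $\wh c_i\,\bE_i[G^2]=\bE_i[\bar c_i]$. By \eqref{pilot eq},
$R=O_{L^p}(N^{-\kappa})$. Define $R'$ like $R$, but with
$\sigma_s=\sqrt{g(X_s)}$ replaced by its Taylor polynomial of degree $q-1$ around
$X_{t_{i-1}}$. Then $R-R'=O_{L^p}(N^{-qH})=O_{L^p}(1/N)$, and so
$\chi(G)-\chi(\cN+R')=O_{L^2}(\Lambda/N)$.

Given $\cF_{t_{i-1}}$, the variable $R'$ belongs to the sum of the Wiener chaoses
of order at most $q$ generated by the future Brownian increments. Hence
$\bE[(R')^m\,|\,\cF_{t_{i-1}},\cN]$ is a polynomial in $\cN$ of degree at most
$qm$. By \eqref{orth eq}, $\bE_i[\chi^{(m)}(\cN)(R')^m]=0$ for $m<q$. Taylor's
formula now shows that
\[
\bE_i[\chi(G)]=O_{L^2}(\Lambda\lambda^q/N)=O_{L^2}(\eps_N).
\]

\medskip\noindent\emph{Step 4: the jumps.}
It remains to bound $\bE_i[\phi(G+\sqrt{N/\wh c_i}\,\Delta_iJ)-\phi(G)]$. In part
(a), this is done by \eqref{Ito eq}. In part (b), the conditional characteristic
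function of $\Delta_iJ$ given $\cF^*_{t_{i-1}}$ is $e^{\psi(u)/N}$. Here $\psi$
is $\cF_{t_{i-1}}$-measurable, $\operatorname{Re}\psi\le0$, and
$|\psi(u)|\le2A|u|^\beta$. The quantity in question is therefore bounded by
\[
C\lambda^{-2}\,\frac{(N\lambda^2)^{\beta/2}}N\sum_{j=1}^{q^2}
e^{j^2\lambda^2/2}\,\big|\bE_i[e^{\mathrm ij\lambda G}]\big|
\le C\eps_N\big(1+\Lambda\lambda\,\bE_i|R|\big).
\]
This is $O_{L^2}(\eps_N)$ by \eqref{tuning eq}, and \eqref{bias eq} follows.

\medskip\noindent\emph{Step 5: the lower bounds.}
Let $\cP(c)$ consist of the laws of the returns for $\sigma^2=c$, $\mu=0$, and an
admissible deterministic $\gamma$ that is constant in time on each sampling
interval. Let $v$ and $v'$ be the averages of two paths $c$ and $c'$ over one
such interval. Without jumps, the relative entropy between the laws of the two
returns is at most $C(v-v')^2$. So the scheme is $\kappa_0N^{-1/2}$-blind for
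small $\kappa_0$. By Theorem \ref{lower thm}, this settles the case $\beta=1$.

For $\beta>1$ we use a variant of the construction in \cite{JR}. Let
$\vartheta\in C_c^\infty(\bR)$ be even and equal to one on $[-1,1]$. Let $k$ be
the even real Schwartz function with
$\int e^{\mathrm iux}k(x)\,dx=-\frac12u^2\vartheta(u)$. Put
$u_N=\sqrt{6N\log N/a}$ and $\nu(dx)=(v'-v)u_N^3k(u_Nx)\,dx$. Then
\[
\int(e^{\mathrm iux}-1)\,\nu(dx)=-\tfrac12(v'-v)u^2\vartheta(u/u_N),\qquad
\int|x|^r|\nu|(dx)\le C|v'-v|\,u_N^{2-r}\quad(r=\beta,2).
\]
Suppose that $\|c-c'\|_\infty\le\kappa_0(N\log N)^{\beta/2-1}$ for a small
$\kappa_0$. Then the finite symmetric measures $\nu^+$ and $\nu^-$ are admissible
L\'evy measures. We use $\nu^+$ together with $c$ and $\nu^-$ together with $c'$.
For all other pairs of paths we use no jumps.

The characteristic functions of the two normalized returns $\sqrt N\Delta_iZ$
agree for $|y|\le\sqrt{6\log N/a}$ and are bounded by $e^{-ay^2/2}$. By Fourier
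inversion, the two densities differ by at most $CN^{-3}$. Their second moments
are bounded, so splitting the real line at $\pm N$ shows that their total
variation distance is at most $CN^{-2}$. Summing over the $N$ independent
returns, we see that the scheme is $\kappa_0(N\log N)^{\beta/2-1}$-blind for
large $N$. Theorem \ref{lower thm} completes the proof.\qed

\subsection{Proof of Theorem \ref{quote thm}}

Let $K$ be a power of two of order $N^{2/3}$, and put $\varpi=K^{-1/2}\log N$.
Given $\cF_0$, the oscillation of $Z$ on an interval of length $2/K$ exceeds
$\varpi$ with probability at most $C\exp(-\log^2N/C)$.

\medskip\noindent\emph{The upper bound.}
We estimate linear functionals of $Z$ by counting points, in the spirit of Rei\ss{}
and Selk \cite{RS}. Assign to each point an independent type, uniform on
$\{1,2,3\}$. Let $\cF_t$ be generated by $\cF_0$ and by $B$ and the marked points
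up to time $t$. Take $w(u)=2\sin^2(\pi u)$. For a dyadic interval $I$ with left
endpoint $s$ and $|I|\ge1/K$, and for the $K|I|+1$ integers $l$ with $l/K\in I$,
put
\[
\Psi_l(t)=\sqrt2\,\sin\Big(\frac{\pi(t-s)}{|I|}\Big)
\cos\Big(\frac{\pi(Kt-l)}2\Big)\mathbf 1_{I_l}(t),\qquad
I_l=I\cap\Big[\frac{l-1}K,\frac{l+1}K\Big].
\]
These functions are Lipschitz with constant $CK$, and
$\sum_l\int\Psi_l^2\sigma_t^2\,dt=|I|v_I$. Let $m_l$ be the height of the lowest
observed point of type 1 over $I_l$. Define
\[
G_{l,r}=\frac3N\sum_{(t,y)\text{ of type }r}\Psi_l'(t)\,
\mathbf 1_{\{y\le m_l+\varpi\}}\quad(r=2,3),\qquad
\wh v_I=\frac1{|I|}\sum_lG_{l,2}G_{l,3}.
\]
Let $Y_l=m_l+\varpi-\min_{I_l}Z$. This variable is at most the sum of $\varpi$,
the oscillation of $Z$ on $I_l$, and an exponential variable with mean at most
$3K/N\le C\varpi$. Hence $\bE[Y_l^4\,|\,\cF_s]\le C\varpi^4$.

Given $\cF_s$, $Z$, and the points of type 1, the variables $G_{l,2}$ and
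$G_{l,3}$ are independent. Their common mean is
$\int\Psi_l'(t)(m_l+\varpi-Z_t)_+dt$, which is at most $CY_l$ in absolute value,
and their variance is at most $CY_lK/N$. Thus
$\bE[(G_{l,2}G_{l,3})^2\,|\,\cF_s]\le C\varpi^4$. If the oscillation of $Z$ on
$I_l$ is at most $\varpi$, then $m_l+\varpi\ge Z$ on $I_l$, and the mean equals
$\int\Psi_l\,dZ$. By the Cauchy--Schwarz inequality on the complementary event,
\[
\Big|\bE[G_{l,2}G_{l,3}\,|\,\cF_s]-\int\Psi_l^2\sigma_t^2\,dt\Big|\le CN^{-2}.
\]
The product $G_{l,2}G_{l,3}$ depends only on the increments of $Z$ in $I_l$ and
on the marked points $(t,e)$ with $t\in I_l$. So, given $\cF_s$, products whose
indices differ by at least two are independent. It follows that
\[
\big|\bE[\wh v_I\,|\,\cF_s]-v_I\big|\le\frac CN,\qquad
\var(\wh v_I\,|\,\cF_s)\le\frac{CK\varpi^4}{|I|}=\frac{C\log^4N}{K|I|}.
\]
We have obtained a $(CN^{-1/3}\log^2N,K)$-proxy, and Theorem \ref{upper thm}
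applies.

\medskip\noindent\emph{The lower bound.}
As in \cite{BJR}, we pass to an experiment in which some prices are observed
exactly. Fix the variance path $c$, and let $\bar Z_t=Z_{\lfloor Kt\rfloor/K}$.
Let $\Pi$ be a Poisson process with intensity $N$ on $[0,1]\times\bR$,
independent of $Z$. The data have the same law as
\[
\big\{(t,\bar Z_t+e):\ (t,e)\in\Pi,\ e\ge Z_t-\bar Z_t\big\}.
\]
With probability tending to one, uniformly in $c$, we have
$\|Z-\bar Z\|_\infty\le\varpi$. On that event, all points with $e>\varpi$ are kept
and all points with $e<-\varpi$ are discarded. The data then coincide with a
fixed function of $\Pi$ and of the values of $Z$ at the multiples of $1/K$ and
at the times of the points with $|e|\le\varpi$. These times are independent of
$Z$, and their expected number is at most $CN^{2/3}\log N$. Given $\Pi$, the
increments of $Z$ between them are independent centered normal variables.
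Replacing $c$ by $c'$ multiplies each variance by $1+O(\|c-c'\|_\infty)$. The
relative entropy in this larger experiment is hence at most
$C\|c-c'\|_\infty^2N^{2/3}\log N$. By Pinsker's inequality, the scheme is
$\kappa_0N^{-1/3}\log^{-1/2}N$-blind for small $\kappa_0$ and large $N$. Theorem
\ref{lower thm} gives the assertion.\qed

\end{document}
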